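\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\wh}{\widehat}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\MAD}{MAD}

\title{Sharp sensitivity analysis for the average derivative effect\\ of a time-varying exposure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a continuous exposure is received repeatedly, a natural causal summary is the effect of raising every dose by a small amount. We determine what can be learned about this effect when, in each period, hidden variables may change the odds of two doses $a,a'$ by a factor of at most $\exp(\gamma|a-a'|)$. For every horizon $T$, the sharp bounds are the values of an explicit convex regression problem, and their slope at $\gamma=0$ is given by a backward recursion. Our main result concerns stationary data and a time-averaged outcome, where the identified set undergoes a transition at $\gamma\asymp T^{-1/2}$. For every fixed $\gamma>0$ it converges to $[-\sigma\sqrt{I+\gamma^2},\sigma\sqrt{I+\gamma^2}]$, where $\sigma^2$ is the long-run variance of the outcome and $I$ is the Fisher information of one dose. The sign of a long-run effect is therefore never robust, however strong the observed association and however small $\gamma$. One baseline confounder suffices to reverse it. We show that a single additional parameter restores informative bounds, and we give these in closed form. We also construct confidence limits for fixed horizons.
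\end{abstract}

\section{Introduction}

Many continuous exposures are received more than once. Prices are reset weekly, drugs are titrated at each visit, and pollution varies from day to day. In such studies one can ask how the mean outcome would change if each dose were raised slightly above the value it would otherwise take. With one period, this is the average derivative effect (ADE) \citep{newey}. With several, it is the derivative at zero of a longitudinal shift policy \citep{diaz}, or a policy gradient in the language of reinforcement learning. \citet{lai} show that this estimand has an unusual advantage. Under sequential unconfoundedness, it can be estimated with a variance that grows polynomially with the horizon, whereas general off-policy evaluation has an exponential cost. We ask what remains when there is a small amount of unmeasured confounding.

For one period, \citet{zhang} proposed a sensitivity model in which a confounder changes the odds of two doses by a factor of at most $\exp(\gamma|a-a'|)$. The model extends that of \citet{tan06}, and \citet{dalal} study a more general version for dose-response curves. \citet{zhang} proved that the bias of the usual formula for the ADE is at most $\gamma$ times the mean absolute deviation of the outcome from its conditional median. That paper leaves sharpness open, and notes that its bound does not use the fact that a score has mean zero. With several periods, one can apply the bound in each period and add. We will see that the sum can be far from sharp, and that over long horizons the unused restriction determines the answer.

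Sharp longitudinal sensitivity analyses have mostly concerned discrete treatments. Following the one-period analysis of \citet{dorn}, \citet{tan25} gives convex representations of sharp bounds for static regimes of binary treatments. \citet{shen} characterize sharp bounds for incremental effects of a binary treatment over two periods. \citet{bz} treat confounders that are drawn afresh in each period. \citet{namkoong} and \citet{bs} show that repeated or persistent confounding can make off-policy evaluation much harder. To our knowledge, the identified set for the ADE of a time-varying exposure has not been found, at a fixed horizon or in the limit.

The closest antecedent of our main result is in macroeconometrics. A linear time series has many moving average representations, related by Blaschke factors, and they can have very different impulse responses \citep{lippi}. Inference about long-run responses is also known to be fragile \citep{faust}. Those arguments concern linear models and second moments. Our problem requires matching the whole law of a nonlinear process while obeying a uniform bound on confounding. For this we adapt posterior matching, a technique from the theory of communication with feedback \citep{horstein,shayevitz}.

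The paper proceeds as follows. Sections \ref{sec:prelim} and \ref{sec:model} set up the problem and reduce it exactly to a linear program over a hidden walk on the integers. Section \ref{sec:solve} gives the sharp bounds for every horizon and every $\gamma$ (Theorem \ref{thm:dual}) and their slope at $\gamma=0$ (Theorem \ref{thm:slope}). It then gives the main result, Theorem \ref{thm:long}: once $\gamma\sqrt T$ is large, the identified set is the whole region allowed by the Cram\'er--Rao inequality. Theorem \ref{thm:mild} shows how mild the responsible confounders can be, and Corollary \ref{cor:rho} gives a sharp two-parameter analysis that remains informative. Section \ref{sec:inference} treats inference, and Section \ref{sec:examples} works out two examples. Proofs are in the appendices.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

The data on one unit are $O=(X_1,A_1,\dots,X_T,A_T,X_{T+1})\sim P$, with doses $A_t\in\mathbb R$ and covariates $X_t$. The outcome $Y$ is a real function of $O$, and may be continuous or discrete. An unobserved variable $U_t$ is realized together with $X_t$, for $t\le T$. The observed and full histories before dose $t$ are
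\[
H_t=(X_1,A_1,\dots,A_{t-1},X_t),\qquad F_t=(H_t,U_1,\dots,U_t).
\]
All variables take values in standard Borel spaces. A prime on a function denotes its derivative in the current dose, and $\|\cdot\|$ is the $L_2$ norm. A \emph{test function} at time $t$ is a bounded measurable function of $(H_t,A_t)$ that has a bounded derivative in $A_t$, continuous in $A_t$. Test functions are dense among square integrable functions of $(H_t,A_t)$. We write $\Lambda$ for the distribution function of the standard Laplace law, whose density is $e^{-|x|}/2$.

\subsection{Estimand and assumptions}

\begin{assumption}[Consistency and latent sequential ignorability]
\label{ass:sem}
The data are generated by structural equations
\[
(X_1,U_1)=\varphi_0(\varepsilon_0),\qquad A_t=\alpha_t(F_t,\varepsilon_t^A),\qquad (X_{t+1},U_{t+1})=\varphi_t(F_t,A_t,\varepsilon_t),
\]
where the errors are mutually independent and $U_{T+1}$ is empty.
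\end{assumption}

Let $Y(\delta)$ be the outcome when every dose equation is replaced by $A_t=\alpha_t(F_t,\varepsilon_t^A)+\delta$. The ADE is
\begin{equation}
\label{eq:ade}
\theta=\lim_{\delta\to0}\delta^{-1}E[Y(\delta)-Y].
\end{equation}
Any joint law of $(O,U_1,\dots,U_T)$ can be written as in Assumption \ref{ass:sem}, by simulating from its conditional laws in time order. We call such a joint law a \emph{model}. In particular, to construct a model we may generate its variables in any convenient order.

\begin{assumption}[Regularity]
\label{ass:reg}
\leavevmode
\begin{enumerate}[(i)]
\item The density $f_t(a\mid H_t)$ of $A_t$ given $H_t$ is positive and locally absolutely continuous on $\mathbb R$. Its score $s_t=f_t'(A_t\mid H_t)/f_t(A_t\mid H_t)$ is square integrable.
\item $\limsup_{\delta\to0}E\big[Y^2\prod_t f_t(A_t-\delta\mid H_t)/f_t(A_t\mid H_t)\big]<\infty$.
\end{enumerate}
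\end{assumption}

Both conditions concern only $P$. The second holds for bounded outcomes, and it implies $E[Y^2]<\infty$ by Fatou's lemma. Assumptions \ref{ass:sem} and \ref{ass:reg} are in force throughout. We write
\[
S=\sum_{t=1}^Ts_t,\qquad \cI=\sum_{t=1}^TE[s_t^2],\qquad \theta_0=-E[YS].
\]
The quantity $\theta_0$ equals the ADE when there is no unmeasured confounding \citep{lai}.

\section{Sensitivity model}
\label{sec:model}

We impose the model of \citet{zhang} in each period.

\begin{assumption}[Sequential marginal $\gamma$ sensitivity model]
\label{ass:gamma}
For each $t$, the dose $A_t$ has a positive density $f_t(a\mid F_t)$ given $F_t$, and almost surely
\[
e^{-\gamma|a-a'|}\le\frac{f_t(a'\mid F_t)f_t(a\mid H_t)}{f_t(a\mid F_t)f_t(a'\mid H_t)}\le e^{\gamma|a-a'|}\quad\text{for all }a,a'.
\]
\end{assumption}

Let $\cM(\gamma)$ be the set of models that satisfy Assumption \ref{ass:gamma} and have $O\sim P$. The \emph{identified set} $\Theta(\gamma)$ is the set of values of $\theta$ over $\cM(\gamma)$. It is convex, because we may choose between two models by a coin toss and include the coin in $U_1$.

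Assumption \ref{ass:gamma} says that $\log r_t$ is $\gamma$-Lipschitz, where $r_t(a)=f_t(a\mid F_t)/f_t(a\mid H_t)$. Define the confounding term, the latent score and the total latent score by
\[
h_t=(\log r_t)'(A_t),\qquad m_t=s_t+h_t,\qquad M=\sum_{t=1}^Tm_t.
\]
The next lemma collects standard score identities in the form we need.

\begin{lemma}
\label{lem:score}
In every model in $\cM(\gamma)$, the following hold.
\begin{enumerate}[(i)]
\item $E[\phi'+m_t\phi\mid F_t]=0$ and $E[\phi'+s_t\phi\mid H_t]=0$ for each test function $\phi$ at time $t$.
\item $|h_t|\le\gamma$ and $E[h_t\mid H_t,A_t]=0$.
\item $E[M]=0$ and $\|M\|^2=\cI+\sum_t\|h_t\|^2$.
\item The limit \eqref{eq:ade} exists, and $\theta=-E[YM]$.
\end{enumerate}
\end{lemma}

Two bounds follow at once. By (ii), we may subtract any function of $(H_t,A_t)$ from $Y$ in $E[Yh_t]$. Hence
\begin{equation}
\label{eq:stage}
|\theta-\theta_0|\le\gamma\sum_{t=1}^TE\,|Y-\med(Y\mid H_t,A_t)|.
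\end{equation}
This is the bound of \citet{zhang} applied in each period. By (iii) and the Cauchy--Schwarz inequality, we also have the Cram\'er--Rao bound
\begin{equation}
\label{eq:cr}
\theta^2\le\Var(Y)\,(\cI+T\gamma^2).
\end{equation}
It ignores the observed association between doses and outcome, so one would expect it to be crude.

To find sharp bounds, we reduce the hidden variables to a finite set. For signs $\omega\in\{-1,1\}^T$, let $k_0=0$ and $k_t=\omega_1+\dots+\omega_t$. Call a joint law of $(O,\omega)$ \emph{admissible} if $O\sim P$ and
\begin{equation}
\label{eq:adm}
E\big[\mathbf 1\{k_{t-1}=k\}\,\{\phi'+(s_t+\gamma\omega_t)\phi\}\big]=0
\end{equation}
for all $t$, all $k$ and all test functions $\phi$ at time $t$.

\begin{lemma}
\label{lem:walk}
For $\gamma>0$, the set $\Theta(\gamma)$ consists exactly of the values $\theta_0-\gamma E[Yk_T]$ over admissible laws. Each value is attained by a model with real-valued $U_t$ and $|h_t|=\gamma$.
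\end{lemma}

\section{Solving the optimization problem}
\label{sec:solve}

\subsection{Any horizon}

Let $\Psi$ be the space of arrays $\psi=(\psi_{t,k})$ with one test function at time $t$ for each possible value $k$ of $k_{t-1}$. An array has $T(T+1)/2$ entries. Define
\begin{equation}
\label{eq:loss}
\ell(\omega;\psi,s)=\sum_{t=1}^T\Big\{\psi_{t,k_{t-1}}'-(s_t+\gamma\omega_t)\big(Y-\psi_{t,k_{t-1}}\big)\Big\}.
\end{equation}
Each summand has the form of the influence function in \citet{newey}, with a perturbed score and a regression function that depends on the position of the walk.

\begin{theorem}
\label{thm:dual}
For every $T$ and $\gamma>0$, $\Theta(\gamma)$ is the closed interval with endpoints
\[
\theta_{\min}(\gamma)=\sup_{\psi\in\Psi}E\Big[\min_\omega\ell(\omega;\psi,s)\Big],\qquad
\theta_{\max}(\gamma)=\inf_{\psi\in\Psi}E\Big[\max_\omega\ell(\omega;\psi,s)\Big].
\]
\end{theorem}

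The problem for $\theta_{\max}$ is unconstrained and convex, and every choice of $\psi$ gives a valid bound. Although the inner maximum is over $2^T$ paths, summand $t$ depends only on $(k_{t-1},\omega_t)$. Dynamic programming therefore computes it in $O(T^2)$ operations. When $T=1$, the objective equals $\theta_0+\gamma E|Y-\psi_{1,0}|$. The problem is then median regression, and we recover the formulas of \citet{zhang} for continuous and binary outcomes.

\subsection{Weak confounding}

For small $\gamma$, the optimization can be carried out explicitly. Define random distributions on $\mathbb R$ backwards in time, starting from the point mass $G_{T+1}$ at $Y$. Writing $Q_t$ and $Q_t^+$ for the quantile functions of $G_t$ and $G_t^+$, set
\begin{equation}
\label{eq:rec}
G_t^+(\cdot)=E[G_{t+1}(\cdot)\mid H_t,A_t],\qquad Q_t(u)=E[Q_t^+(u)\mid H_t].
\end{equation}
Thus we average distribution functions over each covariate, and quantile functions over each dose. Let $\MAD(G)=\min_c\int|y-c|\,G(dy)$.

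\begin{theorem}
\label{thm:slope}
Fix $T$ and let $\Delta=\sum_{t=1}^TE[\MAD(G_t^+)]$. As $\gamma\downarrow0$,
\[
\theta_{\max}(\gamma)=\theta_0+\gamma\Delta+o(\gamma),\qquad\theta_{\min}(\gamma)=\theta_0-\gamma\Delta+o(\gamma).
\]
\end{theorem}

Averaging distribution functions at both steps would give \eqref{eq:stage}. The reason for the difference is that a confounder of dose $t$ may predict future covariates very well, but Assumption \ref{ass:gamma} at later times prevents it from predicting future doses well. Averaging quantiles removes the variation in $Y$ that it cannot foresee.

\subsection{Long horizons}

We now let $T$ grow, and write $\cM_T$ and $\Theta_T$. We allow a vector of $d$ outcomes, in which case $\Theta_T(\gamma)\subset\mathbb R^d$ is the joint identified set of their ADEs.

\begin{assumption}[Stationarity]
\label{ass:stat}
\leavevmode
\begin{enumerate}[(i)]
\item The observed process $(X_t,A_t)_{t\ge1}$ is stationary and ergodic. Given $H_t$, the pair $(A_t,X_{t+1})$ has law $f(a\mid X_t)\,da\,p(dx\mid X_t,a)$.
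\item $Y=T^{-1}\sum_{t=1}^TR_t$, where $R_t=R(X_t,A_t,X_{t+1})\in\mathbb R^d$. Assumption \ref{ass:reg} holds for every $T$ and every coordinate.
\item There is a square integrable $v$ such that $\zeta_t=R_t-E[R_1]+v(X_{t+1})-v(X_t)$ satisfies $E[\zeta_t\mid X_t]=0$.
\end{enumerate}
\end{assumption}

The state $X_t$ may contain lagged variables. Part (iii) is the usual Poisson equation. It holds whenever the series $\sum_{t\ge1}E[R_t-ER_1\mid X_1]$ converges in $L_2$, with $v(X_1)$ equal to its sum. Put
\[
I=E[s_1^2],\qquad\Sigma=E[\zeta_1\zeta_1^\top],\qquad\theta_\infty=-E[\zeta_1s_1].
\]
Then $\Sigma$ is the long-run variance of $R_t$, and $\theta_\infty$ is the limit of $\theta_0$. When $d=1$ we write $\Sigma=\sigma^2$. Convergence of sets is in Hausdorff distance.

\begin{theorem}
\label{thm:long}
Suppose Assumption \ref{ass:stat} holds.
\begin{enumerate}[(i)]
\item If $\sqrt T\gamma_T\to0$, then $\Theta_T(\gamma_T)\to\{\theta_\infty\}$.
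\item If $\sqrt T\gamma_T\to\infty$ and $\gamma_T\to\gamma\in[0,\infty)$, then
\[
\Theta_T(\gamma_T)\to\big\{\Sigma^{1/2}x:\ x\in\mathbb R^d,\ |x|^2\le I+\gamma^2\big\}.
\]
\end{enumerate}
In particular, for a scalar outcome and every fixed $\gamma>0$,
\begin{equation}
\label{eq:main}
\Theta_T(\gamma)\to\Big[-\sigma\sqrt{I+\gamma^2},\ \sigma\sqrt{I+\gamma^2}\,\Big].
\end{equation}
\end{theorem}

So the crude bound \eqref{eq:cr} is asymptotically sharp, at every observed law satisfying the assumptions. The limiting identified set is a point at $\gamma=0$, and it contains $[-\sigma\sqrt I,\sigma\sqrt I]$ as soon as $\gamma$ is positive. The joint set is symmetric about the origin. Hence negative control outcomes, whose long-run effects are known to be zero, do not recover the sign.

The theorem rests on the next proposition. It says that weak confounding can turn the total score into any stationary martingale of the right size, without changing the observed law.

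\begin{proposition}
\label{prop:steer}
Suppose Assumptions \ref{ass:reg}(i) and \ref{ass:stat}(i) hold. Let $\kappa\ge0$, and let $w_t=w(X_t,A_t,X_{t+1})$ be real-valued with $E[w_1\mid X_1]=0$ and $E[w_1^2]=I+\kappa^2$. For each $\eta>0$ there is a constant $C$ such that, for all large $T$, some model in $\cM_T(\kappa+C/\sqrt T)$ satisfies
\[
\Big\|M-\sum_{t=1}^Tw_t\Big\|\le\eta\sqrt T.
\]
\end{proposition}

When $\kappa=0$, the hidden state in the construction is the rank of a baseline variable within its own posterior distribution. This rank tilts each period's data very slightly. It is uniform given the observed past, so the tilts average to zero exactly. A sustained shift of the doses makes the rank drift, and the tilts then accumulate. The construction gives the following stronger conclusions.

\begin{theorem}
\label{thm:mild}
Suppose Assumption \ref{ass:stat} holds, with $d=1$ and $\sigma>0$.
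\begin{enumerate}[(i)]
\item Let $|\vartheta|<\sigma\sqrt I$. There is a constant $C$ such that, for all large $T$, some model in $\cM_T(C/\sqrt T)$ has $\theta=\vartheta$. Its only hidden variable is one real number drawn at baseline. In every period, the law of $(A_t,X_{t+1})$ given $F_t$ has a density in $[1-C/\sqrt T,1+C/\sqrt T]$ with respect to its law given $H_t$.
\item Let $\gamma,\eta>0$ and choose either endpoint in \eqref{eq:main}. There is a single infinite-horizon model, belonging to $\cM_T(\gamma)$ for every $T$, whose ADE converges to a limit within $\eta$ of that endpoint. Its hidden state is discarded and redrawn every $T_0$ periods, for some finite $T_0$.
\item If $\theta_\infty\ne0$, then $\gamma_T^*=\inf\{\gamma:0\in\Theta_T(\gamma)\}$ satisfies
\[
|\theta_\infty|/\sigma\le\liminf\sqrt T\gamma_T^*\le\limsup\sqrt T\gamma_T^*<\infty.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
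The loss of the sign is not peculiar to Assumption \ref{ass:gamma}. By part (i), it also occurs under any fixed bound $\Gamma>1$ on the ratio of latent to observed dose densities, as in \citet{jesson}. It persists if we also bound, in the same way, the effect of the confounder on each period's outcome.
\end{remark}

We next describe an assumption that does help. Define the \emph{pass-through} of a model by $\rho=E[SM]/\cI$. It is the ADE for the outcome $-S/\cI$, provided that outcome satisfies Assumption \ref{ass:reg}(ii). For Gaussian doses with constant variance, this outcome is the average residual of the doses from their observational regression on the past. So $\rho$ is the fraction of the imposed shift that remains in the residuals once the hidden variables have responded. Projecting $Y$ and $M$ off $S$ and using Lemma \ref{lem:score}(iii) gives, at every horizon,
\begin{equation}
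\label{eq:rho}
(\theta-\rho\theta_0)^2\le\big\{\Var(Y)-\theta_0^2/\cI\big\}\big\{(1-\rho^2)\cI+T\gamma^2\big\}.
\end{equation}
This bound is sharp in the limit.

\begin{corollary}
\label{cor:rho}
In the setting of Theorem \ref{thm:long}(ii) with $d=1$, fix $\rho$ with $\rho^2I<I+\gamma^2$. The set of ADEs over models in $\cM_T(\gamma_T)$ with pass-through $\rho$ converges to the interval with endpoints
\[
\rho\,\theta_\infty\pm\sqrt{\big(\sigma^2-\theta_\infty^2/I\big)\big\{(1-\rho^2)I+\gamma^2\big\}}.
\]
\end{corollary}

At $\rho=1$ the interval is centered at $\theta_\infty$ and its width is proportional to $\gamma$, as in a one-period study. By Lemma \ref{lem:score}, $(\rho-1)\cI=\sum_{j<t}E[h_js_t]$. Hence $\rho=1$ whenever each $A_t$ is independent of $(U_1,\dots,U_{t-1})$ given $H_t$. Assuming that confounders are drawn afresh in each period thus makes the difference between a bias of order $\gamma$ and the interval \eqref{eq:main}.

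\section{Estimation and inference}
\label{sec:inference}

Return to a fixed $T$ and a scalar outcome, and suppose that we observe $n$ independent trajectories. We treat $\theta_{\max}$, since the lower bound follows by negating $Y$. Fix an admissible law that attains $\theta_{\max}$, and let $p_{t,k}=\Pr(k_{t-1}=k\mid H_t,A_t)$ under that law. From an independent training sample, obtain square integrable score estimates $\wh s_t$, any $\wh\psi\in\Psi$, and test functions $\wh\nu_t$ that estimate
\[
\nu_t=E[Y\mid H_t,A_t]-\sum_kp_{t,k}\,\wh\psi_{t,k}.
\]
A natural choice of $\wh\psi$ minimizes the empirical version of the objective in Theorem \ref{thm:dual} over a sieve. Let $\wh\theta_{\max}$ and $\wh\tau^2$ be the sample mean and variance of
\[
\wh D=\max_\omega\ell(\omega;\wh\psi,\wh s)+\sum_{t=1}^T(\wh\nu_t'+\wh s_t\wh\nu_t).
\]
In the next result, moments and norms are conditional on the training sample.

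\begin{theorem}
\label{thm:ci}
Suppose $E[\wh D^4]$ and $1/\Var(\wh D)$ are $O_p(1)$, and $\sum_t\|\wh s_t-s_t\|\,\|\wh\nu_t-\nu_t\|=o_p(n^{-1/2})$. Then
\[
\liminf_{n\to\infty}\Pr\big(\theta_{\max}\le\wh\theta_{\max}+z_{1-\alpha}\wh\tau/\sqrt n\big)\ge1-\alpha.
\]
Suppose also that $E[\max_\omega\ell(\omega;\wh\psi,s)]\to\theta_{\max}$ in probability, and that
\[
e_n\equiv\sum_t\|\wh s_t-s_t\|\Big(\big\|\max_k|Y-\wh\psi_{t,k}|\big\|+\|\wh\nu_t\|\Big)=o_p(1).
\]
Then the confidence limit converges in probability to $\theta_{\max}$.
\end{theorem}

Coverage does not require $\wh\psi$ to be near an optimum, which parallels the double validity of \citet{dgk}. If the observed scores are known, the rate condition holds automatically. Otherwise it involves the $p_{t,k}$, for which we do not establish estimation rates.

\section{Examples}
\label{sec:examples}

\subsection{Two periods}
\label{sec:two}

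Let $A_1,A_2$ be independent standard normal variables, with no covariates, and let $Y=A_2$. Then $\theta_0=1$, and \eqref{eq:stage} gives the bounds $1\pm\gamma\sqrt{2/\pi}$. Every distribution in \eqref{eq:rec} is a point mass, so $\Delta=0$. Appendix \ref{app:rest} shows that the sharp bounds are
\[
1\pm\gamma^2E\big[e^{-\gamma|A_2|}\big].
\]
With only two periods, adding the one-period bounds can already overstate the bias by an arbitrarily large factor.

\subsection{Data that look like a repeated experiment}

Let $R_t=X_{t+1}=\beta A_t+\tau\varepsilon_t$, where $\tau>0$ and all the $A_t$ and $\varepsilon_t$ are independent standard normal variables. This is the law one would see in a randomized study with no carryover. Here $\theta_\infty=\beta$, $I=1$ and $\sigma^2=\beta^2+\tau^2$.

With one period, the bounds are $\beta\pm\gamma\tau\sqrt{2/\pi}$. For the average over $T$ periods, $G_t^+$ is normal with variance $(T-t+1)\tau^2/T^2$, so Theorem \ref{thm:slope} gives
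\[
\Delta=\frac{\tau}{T}\sqrt{\frac2\pi}\,\sum_{j=1}^T\sqrt j\ \sim\ \frac{2\tau}{3}\sqrt{\frac{2T}{\pi}}.
\]
For fixed $\gamma>0$, the bounds converge to $\pm\sqrt{(\beta^2+\tau^2)(1+\gamma^2)}$. Given the pass-through, they converge to $\rho\beta\pm\tau\sqrt{1-\rho^2+\gamma^2}$. For instance, take $\beta=\tau=1$ and $\gamma=0.1$. The identified set is about $[0.92,1.08]$ for one period and $[-1.42,1.42]$ in the long run. If $\rho=0.9$, the long-run set is about $[0.45,1.35]$.

\section{Discussion}

We have found the identified set for the ADE of a time-varying exposure at every horizon, and its limit over long horizons. The estimand escapes the exponential variance of off-policy evaluation, but the confounding needed to explain it away shrinks like $T^{-1/2}$. A sensitivity analysis for a long study should therefore restrict how confounding accumulates over time, in addition to its size in each period. The pass-through is one parameter that does this.

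Several questions remain. When $\gamma\sqrt T$ has a finite positive limit, Theorem \ref{thm:dual} applies but we have no closed form. Our results concern the derivative at zero, and we make no claim that a shift of fixed size is equally fragile. We have assumed that doses have full support, and we have placed no smoothness conditions on the latent response. Finally, we have not studied the efficiency or the finite sample behavior of the confidence limits.

\appendix

\section{Proof of results in Section \ref{sec:model}}

\begin{proof}[Proof of Lemma \ref{lem:score}]
The Lipschitz condition gives $|h_t|\le\gamma$, so $m_t\in L_2$. Hence $f=f_t(\cdot\mid F_t)$ almost surely has an integrable derivative, and $\int(\phi f)'\,da=0$. The same holds for $f_t(\cdot\mid H_t)$, which proves (i). Subtracting the two identities gives $E[h_t\phi]=0$ for all test functions, and (ii) follows by density. Taking $\phi=1$ shows that the $m_t$ are martingale differences. By (ii), $E[s_th_t]=0$, and (iii) follows.

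For (iv), let $\lambda_t=\{f_t(A_t-\delta\mid F_t)/f_t(A_t\mid F_t)\}^{1/2}$ and $\lambda=\prod_t\lambda_t$. The shift changes only the conditional laws of the doses, so $E[Y(\delta)]=E[Y\lambda^2]$.

Almost surely, $\sqrt f$ has a derivative in $L_2(\mathbb R)$ with squared norm $E[m_t^2\mid F_t]/4$. Its difference quotients converge to this derivative in $L_2(\mathbb R)$ and have no larger norm. By dominated convergence, $(\lambda_t-1)/\delta\to-m_t/2$ in $L_2$.

Now $\lambda-1=\sum_t(\lambda_t-1)B_t$, where $B_t=\prod_{j>t}\lambda_j$ satisfies $E[B_t^2\mid F_t,A_t]=1$. Therefore
\[
\big\|\{(\lambda_t-1)/\delta+m_t/2\}B_t\big\|=\|(\lambda_t-1)/\delta+m_t/2\|\to0.
\]
Also $m_tB_t\to m_t$ almost surely with constant $L_2$ norm, and hence in $L_2$. Thus $(\lambda-1)/\delta\to-M/2$ in $L_2$.

By Assumption \ref{ass:gamma}, $\lambda^2$ is at most $e^{T\gamma|\delta|}$ times the product in Assumption \ref{ass:reg}(ii). So $Y(\lambda+1)$ is bounded in $L_2$. It converges to $2Y$ almost surely, and hence weakly. We conclude that $\delta^{-1}E[Y(\lambda+1)(\lambda-1)]\to-E[YM]$.
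\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:walk}]
Take a model in $\cM(\gamma)$. Given all its variables, draw independent signs with
\begin{equation}
\label{eq:round}
\Pr(\omega_t=1)=(1+h_t/\gamma)/2.
\end{equation}
The earlier signs are independent of $A_t$ given $F_t$, and $\gamma\omega_t$ has conditional mean $h_t$. So Lemma \ref{lem:score}(i) gives \eqref{eq:adm}, and Lemma \ref{lem:score}(iv) gives $\theta=\theta_0-\gamma E[Yk_T]$.

For the converse, fix an admissible law. In the first two steps we fix $t$ and suppress dependence on $H_t$.

\emph{Step 1: a differential equation.} Let $p_k^\pm(a)=\Pr(k_{t-1}=k,\omega_t=\pm1\mid H_t,A_t=a)$, let $p_k=p_k^++p_k^-$, and write $f=f_t(\cdot\mid H_t)$. Apply \eqref{eq:adm} to products of an indicator of $H_t$ and a function $\phi$ from a countable dense family in $C_c^\infty(\mathbb R)$. Almost surely, for all such $\phi$,
\[
\int\big\{(\phi f)'p_k+\gamma\phi f\,(p_k^+-p_k^-)\big\}\,da=0.
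\]
Since $f$ is positive and locally absolutely continuous, the products $\phi f$ approximate every member of $C_c^\infty(\mathbb R)$ in $W^{1,1}$. Hence $p_k$ has an absolutely continuous version with
\begin{equation}
\label{eq:ode}
p_k'=\gamma(p_k^+-p_k^-)\quad\text{almost everywhere}.
\end{equation}
We use this version, and adjust $p_k^\pm$ on a null set so that they sum to it. We note for later use that \eqref{eq:ode} in turn implies \eqref{eq:adm}, by integration by parts.

\emph{Step 2: a confounder for one period.} For each $a$, divide $[0,1)$ into consecutive half-open intervals of lengths $p_k^+(a),p_k^-(a)$, in increasing order of $k$. Let $\mathsf k(a,z)$ and $\mathsf w(a,z)$ be the index and the sign of the interval containing $z$. The function $B(a,z)=\gamma\int_0^z\mathsf w(a,y)\,dy$ is measurable in $a$ and $\gamma$-Lipschitz in $z$. Extend it to be constant in $z$ on each side of $[0,1]$. By Carath\'eodory's theorem, the equation
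\[
\partial_az(a,u)=B(a,z(a,u)),\qquad z(0,u)=u,
\]
has a unique solution, which is strictly increasing and bi-Lipschitz in $u$. Picard iteration shows that it is also measurable in $H_t$. By \eqref{eq:ode}, the constants $0$ and $1$ and all partial sums $\sum_{j\le k}p_j(a)$ are solutions. Therefore $z(a,\cdot)$ maps $[0,1]$ onto itself, and
\begin{equation}
\label{eq:label}
\mathsf k(a,z(a,u))=\mathsf k(0,u).
\end{equation}
For $\tilde u\ne u$ we have
\[
\frac{z(a,\tilde u)-z(a,u)}{\tilde u-u}=\exp\int_0^a\frac{B(b,z(b,\tilde u))-B(b,z(b,u))}{z(b,\tilde u)-z(b,u)}\,db.
\]
Each $B(b,\cdot)$ has finitely many kinks. By Fubini's theorem, for almost every $u$ the point $z(b,u)$ avoids them for almost every $b$. For such $u$, dominated convergence gives
\[
\partial_uz(a,u)=q(u\mid a)\equiv\exp\Big\{\gamma\int_0^a\mathsf w(b,z(b,u))\,db\Big\}.
\]
So if $Z$ is uniform and $z(a,U)=Z$, then $U$ has density $q(\cdot\mid a)$. The function $\log q(u\mid a)$ is $\gamma$-Lipschitz in $a$, with derivative $\gamma\mathsf w(a,z(a,u))$ almost everywhere.

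\emph{Step 3: joining the periods.} Let $Z$ be uniform and independent of $(H_t,A_t)$. By construction, $(H_t,A_t,\mathsf k(A_t,Z),\mathsf w(A_t,Z))$ has the same law as $(H_t,A_t,k_{t-1},\omega_t)$.

Draw $(O,k_T)$ from the admissible law and work backwards from $t=T$. Using fresh randomness, draw $Z_t$ from the conditional law of $Z$ given $(H_t,A_t)$ and the event $\mathsf k(A_t,Z)+\mathsf w(A_t,Z)=k_t$. Define $U_t$ by $z(A_t,U_t)=Z_t$, and set $k_{t-1}=\mathsf k(A_t,Z_t)$. If $(H_t,A_t,k_t)$ has its original law, then $Z_t$ is uniform and independent of $(H_t,A_t)$, so $(H_t,k_{t-1})$ has its original law. By induction this holds for every $t$.

The variables $U_1,\dots,U_{t-1}$ are generated from $(H_t,k_{t-1})$ and fresh randomness. By \eqref{eq:label}, $k_{t-1}$ is a function of $(H_t,U_t)$. Hence they are independent of $A_t$ given $(H_t,U_t)$, and Bayes' rule shows that $r_t(a)$ is proportional to $q(U_t\mid a)$. The model therefore lies in $\cM(\gamma)$, with $h_t=\gamma\mathsf w(A_t,Z_t)=\gamma(k_t-k_{t-1})$. Summing over $t$ gives $\theta=\theta_0-\gamma E[Yk_T]$.
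\end{proof}

\section{Proof of results in Section \ref{sec:solve}}

\subsection{Any horizon}

\begin{proof}[Proof of Theorem \ref{thm:dual}]
Identify a law of $(O,\omega)$ having $O\sim P$ with its conditional probabilities $\pi=(\Pr(\omega\mid O))_\omega$. These form a convex, weak-$*$ compact subset of $L_\infty(P)^{2^T}$. The admissible laws form a closed convex subset, which contains the law with independent fair signs. By Lemma \ref{lem:walk}, $\Theta(\gamma)$ is a continuous affine image of this subset, and so is a compact interval.

Let $\mathcal L(\pi,\psi)=E_\pi[\ell(\omega;\psi,s)]$. This equals $\theta_0-\gamma E_\pi[Yk_T]$ plus the sum over $(t,k)$ of the left side of \eqref{eq:adm} with $\phi=\psi_{t,k}$. Hence $\inf_\psi\mathcal L(\pi,\psi)$ is $\theta_0-\gamma E_\pi[Yk_T]$ if $\pi$ is admissible, and $-\infty$ otherwise.

Give $\Psi$ the supremum norm on functions and their derivatives. Then $\mathcal L$ is affine and continuous in each argument, both domains are convex, and the domain of $\pi$ is compact. Under these conditions the minimax theorem of \citet{sion} gives
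\[
\theta_{\max}=\sup_\pi\inf_\psi\mathcal L=\inf_\psi\sup_\pi\mathcal L=\inf_\psi E\Big[\max_\omega\ell(\omega;\psi,s)\Big].
\]
The same argument with suprema and infima exchanged gives $\theta_{\min}$.
\end{proof}

\subsection{Weak confounding}

\begin{proof}[Proof of Theorem \ref{thm:slope}]
For a distribution $G$ with quantile function $Q$ and finite mean, and for $p\in[0,1]$, put
\begin{equation}
\label{eq:cvar}
C(G,p)=\int_{1-p}^1Q(u)\,du=\inf_c\Big\{cp+\int(y-c)_+\,G(dy)\Big\}.
\end{equation}
The second equality is the formula of \citet{ru}. We also have $\MAD(G)=\int_0^1Q(u)\sign(u-1/2)\,du=2C(G,1/2)-\int y\,dG$. Every distribution in \eqref{eq:rec} has expected first moment $E[Y]$. By Jensen's inequality, its expected second moment is at most $E[Y^2]$.

\emph{Upper bound.} Take a model in $\cM(\gamma)$, draw signs by \eqref{eq:round}, and fix $t$. Let
\[
\pi_j=\Pr(\omega_t=1\mid H_j),\qquad\pi_j^+=\Pr(\omega_t=1\mid H_j,A_j).
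\]
Then $\pi_t^+=1/2$ and $E[Y\mathbf 1\{\omega_t=1\}]=E[C(G_{T+1},\pi_{T+1})]$. Exchanging the infimum in \eqref{eq:cvar} with a conditional expectation gives
\begin{equation}
\label{eq:mixstep}
E[C(G_{j+1},\pi_{j+1})]\le E[C(G_j^+,\pi_j^+)].
\end{equation}

For $j>t$, Bayes' rule shows that the value of $\pi_j^+$ at $A_j=a$ is $E[\mathbf 1\{\omega_t=1\}r_j(a)\mid H_j]$. Its values at $a$ and $a'$ thus differ by at most $\min(1,e^{\gamma|a-a'|}-1)$. If $\tilde A_j$ is an independent copy of $A_j$ given $H_j$, then
\[
E|\pi_j^+-\pi_j|\le b_j(\gamma)\equiv E\min\big(1,e^{\gamma|A_j-\tilde A_j|}-1\big).
\]
This bound does not depend on the model, and it tends to zero with $\gamma$. The Cauchy--Schwarz inequality gives $|C(G,p)-C(G,\tilde p)|^2\le|p-\tilde p|\int y^2\,dG$. By the definition of $Q_j$, we have $E[C(G_j^+,\pi_j)\mid H_j]=C(G_j,\pi_j)$. Hence
\begin{equation}
\label{eq:dosestep}
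E[C(G_j^+,\pi_j^+)]\le E[C(G_j,\pi_j)]+\|Y\|\,b_j(\gamma)^{1/2}.
\end{equation}

Alternating \eqref{eq:mixstep} and \eqref{eq:dosestep} yields $E[Y\mathbf 1\{\omega_t=1\}]\le E[C(G_t^+,1/2)]+o(1)$. Therefore $E[Y\omega_t]\le E[\MAD(G_t^+)]+o(1)$. The same holds for $-\omega_t$. Summing over $t$ gives $|\theta-\theta_0|\le\gamma\Delta+o(\gamma)$, uniformly over $\cM(\gamma)$.

\emph{Lower bound.} We use the distributional transform \citep{rusch}. If $y\sim G$ and $\xi$ is an independent uniform variable, then $V=G((-\infty,y))+\xi G(\{y\})$ is uniform and $Q(V)=y$ almost surely.

Fix $\beta\in\mathbb R$. Draw $O\sim P$ and independent uniform variables $V_{T+1},\xi_1,\dots,\xi_T$. For $t=T,\dots,1$, let $V_t^+$ be the transform of $Q_{t+1}(V_{t+1})$ using $G_t^+$ and $\xi_t$. Then set
\[
U_t=\Lambda^{-1}(V_t^+)+\beta A_t,\qquad V_t=\int\Lambda(U_t-\beta a)f_t(a\mid H_t)\,da.
\]
Suppose $V_{t+1}$ is uniform given $H_{t+1}$. Then $Q_{t+1}(V_{t+1})$ has law $G_t^+$ given $(H_t,A_t)$, so $V_t^+$ is uniform given $(H_t,A_t)$. Consequently $V_t$ is the conditional distribution function of $U_t$ given $H_t$, evaluated at $U_t$, and so is uniform given $H_t$. By induction these statements hold for all $t$.

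Thus $U_t$ is $\beta A_t$ plus independent Laplace noise, as in the privacy mechanism of \citet{dwork}. The earlier hidden variables are functions of $(H_t,U_t,\xi_1,\dots,\xi_{t-1})$. So $r_t(a)$ is proportional to $e^{-|U_t-\beta a|}$, the model lies in $\cM(|\beta|)$, and
\begin{equation}
\label{eq:laplace}
\theta=\theta_0-\beta\sum_tE[Y\sign(V_t^+-1/2)].
\end{equation}

First take $\beta=0$, so that $V_t=V_t^+$. Suppose $E[Y\mid H_{t+1},V_{t+1}]=Q_{t+1}(V_{t+1})$, which is true for $t=T$. Conditioning also on $\xi_t$ changes nothing, and the right side equals $Q_t^+(V_t^+)$. Therefore $E[Y\mid H_t,A_t,V_t^+]=Q_t^+(V_t^+)$. Since $V_t$ is independent of $(H_t,A_t)$, averaging over $A_t$ gives $E[Y\mid H_t,V_t]=Q_t(V_t)$. By induction, the sum in \eqref{eq:laplace} equals $\Delta$ at $\beta=0$.

Now let $\beta\to0$, keeping $O$ and the independent uniform variables fixed. The map from $V_{t+1}$ to $V_t^+$ is monotone and does not depend on $\beta$. It is almost surely continuous at the value that $V_{t+1}$ takes when $\beta=0$, because that value is uniform given $(H_{t+1},\xi_t)$. The map from $(V_t^+,\beta)$ to $V_t$ is continuous. By backward induction, each $V_t^+$ converges almost surely to its value at $\beta=0$. The sum in \eqref{eq:laplace} then tends to $\Delta$ by dominated convergence. Taking $\beta=\pm\gamma$ completes the proof.
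\end{proof}

\subsection{Long horizons}

\begin{proof}[Proof of Proposition \ref{prop:steer}]
\emph{Step 1: choice of the tilt.} Consider bounded functions $g(x,a,\tilde x)$ such that
\[
\bar g(x,a)=\int g(x,a,\tilde x)\,p(d\tilde x\mid x,a)
\]
is a test function with $\int\bar g(x,a)f(a\mid x)\,da=0$. Write $g_t=g(X_t,A_t,X_{t+1})$ and $\bar g_t=\bar g(X_t,A_t)$. Such functions approximate $g^*=s_1-w_1$ in $L_2$. Indeed, approximate $E[g^*\mid X_1,A_1]$ by a test function and center it given $X_1$. Then truncate $g^*-E[g^*\mid X_1,A_1]$, center it given $(X_1,A_1)$, and add the two.

Define the bounded variables $c_t=\bar g_t'+(g_t^2-\kappa^2)/2$. Lemma \ref{lem:score}(i) gives $E[\bar g_1']=-E[g_1s_1]$, so
\begin{equation}
\label{eq:balance}
E[c_1]=\tfrac12\big(\|s_1-g_1\|^2-I-\kappa^2\big).
\end{equation}
This tends to zero as $g_1\to g^*$, because $\|w_1\|^2=I+\kappa^2$. Put $K=16/\eta$ and fix $g$ such that
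\begin{equation}
\label{eq:choice}
\|s_1-g_1-w_1\|\le\eta/4,\qquad K|E[c_1]|\le\eta/4.
\end{equation}
Let $\epsilon=K/\sqrt T$, with $T$ so large that $\epsilon\sup|g|$ and $\epsilon\kappa$ are at most $1/2$. All $O(\cdot)$ terms below have deterministic constants that do not depend on $t$ or $T$.

\emph{Step 2: the model.} For $|\beta|\le1/2$, let $J_\beta(z)=z+\beta z(1-z)$. This is the distribution function on $[0,1]$ with density $1+\beta(1-2z)$. Draw $X_1$ from its observed law, and draw an independent uniform variable $Z_1$. At time $t$, put $\chi_t=1-2Z_t$. Given everything drawn so far, draw $(A_t,X_{t+1})$ from the probability law
\begin{equation}
\label{eq:tilt}
\{1+\epsilon\chi_t\,g(X_t,a,x)\}\,f(a\mid X_t)\,da\,p(dx\mid X_t,a).
\end{equation}
Then draw an independent standard Laplace variable $L_t$, put $\xi_t=\sign(L_t)$, and define $Z_{t+1}$ by
\begin{equation}
\label{eq:update}
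J_{-\epsilon\kappa\xi_t}(Z_{t+1})=J_{\epsilon g_t}(Z_t).
\end{equation}
The hidden variables are $U_t=(Z_t,W_t)$, where $W_t=\kappa A_t+L_t$.

\emph{Step 3: the observed law is $P$.} Suppose $Z_t$ is uniform given $H_t$. Integrating it out of \eqref{eq:tilt} shows that $(A_t,X_{t+1})$ has its original law given $H_t$. By Bayes' rule, $Z_t$ has distribution function $J_{\epsilon g_t}$ given $H_{t+1}$. So the right side of \eqref{eq:update} is uniform given $(H_{t+1},\xi_t)$, and
\[
\Pr(Z_{t+1}\le z\mid H_{t+1})=\tfrac12\{J_{\epsilon\kappa}(z)+J_{-\epsilon\kappa}(z)\}=z.
\]
By induction, every $Z_t$ is uniform given $H_t$, and $O\sim P$.

\emph{Step 4: the sensitivity model holds.} The history $F_t$ consists of $W_t$ and the variables drawn before time $t$. By \eqref{eq:tilt} and Bayes' rule, $r_t(a)$ is proportional to $\{1+\epsilon\chi_t\bar g(X_t,a)\}e^{-|W_t-\kappa a|}$. Its logarithm has Lipschitz constant at most $\kappa+2\epsilon\sup|\bar g'|$. The model therefore lies in $\cM_T(\kappa+C/\sqrt T)$, with $C=2K\sup|\bar g'|$. Moreover,
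\begin{equation}
\label{eq:h}
h_t=\kappa\xi_t+\epsilon\chi_t\bar g_t'+O(\epsilon^2).
\end{equation}

\emph{Step 5: a telescoping identity.} Since $J_\beta(z)=z\{1+\beta(1-z)\}$ and $1-J_\beta(z)=(1-z)(1-\beta z)$, we have, uniformly in $z\in(0,1)$,
\[
\logit J_\beta(z)=\logit z+\beta-\tfrac12\beta^2(1-2z)+O(|\beta|^3).
\]
Equation \eqref{eq:update} implies $\chi_{t+1}=\chi_t+O(\epsilon)$. Taking logits in \eqref{eq:update} and dividing by $\epsilon$ thus gives
\[
g_t+\kappa\xi_t=\frac{\logit Z_{t+1}-\logit Z_t}{\epsilon}+\frac\epsilon2\chi_t(g_t^2-\kappa^2)+O(\epsilon^2).
\]
Combining this with \eqref{eq:h} and $m_t=s_t+h_t$, we obtain
\[
m_t-(s_t-g_t)=\frac{\logit Z_{t+1}-\logit Z_t}{\epsilon}+\epsilon\chi_tc_t+O(\epsilon^2).
\]
Sum over $t$ and divide by $\sqrt T$ to get
\begin{equation}
\label{eq:tele}
\frac{M-\sum_t(s_t-g_t)}{\sqrt T}=\frac{\logit Z_{T+1}-\logit Z_1}{K}+\frac KT\sum_{t=1}^T\chi_tc_t+O(T^{-1/2}).
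\end{equation}

\emph{Step 6: bounding the terms.} The logit of a uniform variable has norm $\pi/\sqrt3<2$. So the first term on the right of \eqref{eq:tele} has norm at most $4/K=\eta/4$.

For the second term, divide time into blocks of a fixed length $b$. Within each block, replace $\chi_t$ by its first value, at a cost of $O(b\epsilon)$ per term. The $c_t$ are functions of the observed process, which is stationary by Step 3. Since $|\chi_t|\le1$, the triangle inequality gives
\[
\Big\|\frac1T\sum_{t=1}^T\chi_tc_t\Big\|\le\Big\|\frac1b\sum_{t=1}^bc_t\Big\|+O(b\epsilon)+O(b/T).
\]
Let $T\to\infty$ and then $b\to\infty$. By the mean ergodic theorem, the limit superior of the left side is at most $|E[c_1]|$.

Finally, the variables $s_t-g_t-w_t$ are martingale differences, so their sum has norm $\sqrt T\|s_1-g_1-w_1\|$. With \eqref{eq:choice}, these three bounds give $\limsup_TT^{-1/2}\|M-\sum_tw_t\|\le3\eta/4$.
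\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:long}]
First let $d=1$, and put $N=\sum_t\zeta_t$. The $\zeta_t$ are martingale differences, so $\|N\|=\sigma\sqrt T$. Also $T(Y-EY)=N+v(X_1)-v(X_{T+1})$. By Lemma \ref{lem:score}, $\|M\|^2\le T(I+\gamma_T^2)$. Hence, uniformly over $\cM_T(\gamma_T)$,
\begin{equation}
\label{eq:mart}
\theta=-T^{-1}E[NM]+O(T^{-1/2}).
\end{equation}
Taking $M=S$ shows that $\theta_0\to\theta_\infty$. We also have $T\Var(Y)\to\sigma^2$. From \eqref{eq:stage},
\begin{equation}
\label{eq:small}
|\theta-\theta_0|\le\gamma_TT\sqrt{\Var(Y)}=\gamma_T\sqrt T\{\sigma+o(1)\},
\end{equation}
which proves (i).

For (ii), \eqref{eq:cr} gives $\limsup\theta_{\max}\le\sigma\sqrt{I+\gamma^2}$. If $\sigma=0$, it also shows that both endpoints tend to zero. Otherwise, choose $\kappa\in[0,\gamma)$ if $\gamma>0$, and $\kappa=0$ if $\gamma=0$. Apply Proposition \ref{prop:steer} with
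\[
w_t=-\sqrt{I+\kappa^2}\;\zeta_t/\sigma.
\]
In either case $\kappa+C/\sqrt T\le\gamma_T$ for large $T$, so the resulting model lies in $\cM_T(\gamma_T)$. By \eqref{eq:mart} and the Cauchy--Schwarz inequality, its ADE is at least $\sigma\sqrt{I+\kappa^2}-\eta\sigma-o(1)$. Letting $\eta\to0$ and $\kappa\to\gamma$ gives the limit of $\theta_{\max}$. Changing the sign of $R$ gives the limit of $\theta_{\min}$.

For general $d$, apply the scalar result to $u^\top R_t$ for each $u\in\mathbb R^d$. The support functions of the bounded convex sets $\Theta_T(\gamma_T)$ then converge pointwise to that of the stated limit. In finite dimensions this implies Hausdorff convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mild}]
(i) Use the preceding construction with $\kappa=0$. The $W_t$ are then irrelevant and may be dropped, and $Z_t$ is a function of $(Z_1,H_t)$. So $Z_1$ is the only hidden variable, and \eqref{eq:tilt} gives the density bound. For small $\eta$ and large $T$, the two choices $w_t=\pm\sqrt I\zeta_t/\sigma$ give ADEs on opposite sides of $\vartheta$. A baseline coin with a suitable bias mixes the two models to give exactly $\vartheta$. The coin and $Z_1$ can be coded as one real number.

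(ii) Choose $\kappa<\gamma$ close to $\gamma$. The preceding proof gives a horizon $T_0$ and a model in $\cM_{T_0}(\gamma)$ for which $-E[NM]/T_0$ is within $\eta$ of the endpoint. Run this construction on consecutive blocks of length $T_0$, starting each block with a new independent uniform variable. Steps 3 and 4 of the proof of Proposition \ref{prop:steer} apply without change.

The induction in Step 3 also holds conditionally on all variables from earlier blocks. Given those variables, the sum of the $\zeta_t$ over a block therefore has mean zero. So does the sum of the $m_t$, by Lemma \ref{lem:score}(i). Cross terms between blocks thus vanish in $E[NM]$. By stationarity, all complete blocks contribute equally, and an incomplete block contributes $O(1)$. The claim now follows from \eqref{eq:mart}.

(iii) The lower bound follows from \eqref{eq:small}. The upper bound follows from (i) with $\vartheta=0$.
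\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rho}]
The proof of Theorem \ref{thm:long} uses Assumption \ref{ass:reg}(ii) only to obtain square integrability and the formula $\theta=-E[YM]$. It therefore applies to $(\theta,\rho)$, with the pair of outcomes $(R_t,-s_t/I)$. For this pair,
\[
\Sigma=\begin{pmatrix}\sigma^2&\theta_\infty/I\\ \theta_\infty/I&1/I\end{pmatrix}.
\]
The section of the limiting ellipse at second coordinate $\rho$ is the stated interval. Every limit point of the sections of the identified sets lies in this interval.

Conversely, any point of the limiting section is approached by points of the joint identified sets. Since $\rho^2I<I+\gamma^2$, these sets eventually contain points whose second coordinates lie above and below $\rho$ by a fixed margin. Mixing with one of those points, with a weight tending to zero, makes the second coordinate exactly $\rho$.
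\end{proof}

\section{Proof of results in Sections \ref{sec:inference} and \ref{sec:examples}}
\label{app:rest}

\begin{proof}[Proof of Theorem \ref{thm:ci}]
Condition on the training sample, and let $(O,\omega)$ have the fixed optimal admissible law. Admissibility gives $E[\ell(\omega;\wh\psi,s)]=\theta_{\max}$. By \eqref{eq:loss} and the definition of $\nu_t$,
\[
E[\ell(\omega;\wh\psi,\wh s)]=\theta_{\max}-\sum_tE[(\wh s_t-s_t)\nu_t].
\]
Lemma \ref{lem:score}(i) gives $E[\wh\nu_t'+\wh s_t\wh\nu_t]=E[(\wh s_t-s_t)\wh\nu_t]$. The maximum over paths is at least the value at the random path $\omega$. Hence
\[
E[\wh D]\ge\theta_{\max}+\sum_tE[(\wh s_t-s_t)(\wh\nu_t-\nu_t)]\ge\theta_{\max}-o_p(n^{-1/2}).
\]
Under the moment conditions, Chebyshev's inequality gives $\wh\tau^2/\Var(\wh D)\to1$ in probability. The conditional Berry--Esseen theorem then shows that $\sqrt n(\wh\theta_{\max}-E[\wh D])/\wh\tau$ is asymptotically standard normal. This proves coverage.

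For the last claim, the Cauchy--Schwarz inequality gives $E[\wh D]\le E[\max_\omega\ell(\omega;\wh\psi,s)]+e_n$. So $E[\wh D]\to\theta_{\max}$ in probability, and the same holds for the confidence limit.
\end{proof}

\begin{proof}[Proof of the bounds in Section \ref{sec:two}]
Take an admissible law. Summing \eqref{eq:ode} over $k$ gives $E[\omega_1\mid A_1]=0$ and $E[\omega_2\mid A_1,A_2]=0$. Let $p(a)=\Pr(\omega_1=1\mid A_1,A_2=a)$. Then $\theta=1-2\gamma E[A_2p(A_2)]$ and $E[p(A_2)\mid A_1]=1/2$.

By \eqref{eq:ode}, $|p'|\le\gamma\min(p,1-p)$. So $0<p<1$, and $\Lambda^{-1}(p)$ is $\gamma$-Lipschitz. It follows that $p(a)-\Lambda(\gamma a)$ changes sign at most once, from positive to negative. It also has mean zero given $A_1$. Hence
\[
E[A_2p(A_2)]\le E[A_2\Lambda(\gamma A_2)]=\tfrac\gamma2E\big[e^{-\gamma|A_2|}\big],
\]
where the last step is Gaussian integration by parts.

For equality, let $L$ be an independent standard Laplace variable, and take $\omega_1=\sign(\gamma A_2+L)$ and $\omega_2=\sign(L)$. Then $p(a)=\Lambda(\gamma a)$. Equation \eqref{eq:ode} holds because $E[\sign(L)\mathbf 1\{L>-\gamma a\}]=e^{-\gamma|a|}/2$. Reflecting $A_2$ and negating $\omega_2$ gives the other endpoint.
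\end{proof}

\end{document}
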